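\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\V}{\mathcal V}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{Singleton-Optimal Locally Recoverable Codes with\\
Densely Overlapping Recovery Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct codes with all-symbol $(r,\delta)$-locality that meet the
Singleton-type bound although their recovery views overlap densely.  Write
$n=a(r+\delta-1)-s$ and $k=hr-L$, with $s,L\ge0$ as small as possible.  A
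code of length $n$ and size $q^k$ can meet the bound only if
$s\le\ex(a;h,L)$, the largest number of edges in an $a$-vertex multigraph in
which any $h$ vertices span at most $L$ edges.  For $\delta=2$ this
condition is known to be sufficient.  We treat every $\delta$ in the range
$3\le h\le L+1$, where $\ex(a;h,L)$ is superlinear in $a$.  Over suitable
large alphabets, the condition is sufficient when $L=h-1$ or
$L=\lfloor h^2/4\rfloor$.  It is sufficient up to a factor $1-o(1)$, as
$a\to\infty$, when $h\ge36$ and $|h-r/2|\ge5\sqrt r$, and up to a factor
$2L$ throughout the range.  The remainder $L$ may be as large as $r-1$.  The
codes are additive and come from generic subspaces of a tensor product.  The
construction realizes overlap patterns that no optimal linear code over any
finite field can have.
\end{abstract}

\begin{IEEEkeywords}
Locally recoverable codes, Singleton-type bound, nonlinear codes, Tur\'an
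problems, quantum Lov\'asz local lemma.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In a locally recoverable code (LRC) with parameters $(r,\delta)$, each
coordinate belongs to a recovery view of length at most $t=r+\delta-1$ that
corrects $\delta-1$ erasures \cite{gopalan,prakash}.  Let
$M_{\max}(q,n,d,r,\delta)$ be the largest size of such a $q$-ary code of
length $n$ and distance at least $d$, where the code may be nonlinear and the
views may overlap.  Kang and Xiong \cite{kangxiong} bound this quantity by a
linear program and obtain seven exact values.  Three of them meet the
Singleton-type bound
\begin{equation}
 d\le n-k+1-\bigl(\lceil k/r\rceil-1\bigr)(\delta-1)
\label{eq:singleton}
\end{equation}
for codes of size $q^k$ \cite{gopalan,prakash,polymatroid}.  We ask for which
parameters this bound is the truth, so that no alphabet-independent argument
can improve it.

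Write
\[
 k=hr-L\quad(0\le L<r),
 \qquad
 n=at-s\quad(0\le s<t).
\]
At least $a$ views are needed to cover the coordinates, and $a$ views of full
length have total overlap at least $s$.  On the other hand, equality in
\eqref{eq:singleton} allows total overlap at most $L$ among any $h$ views of
a minimal cover.  Regarding views as vertices and shared coordinates as
edges, one obtains the necessary condition
\begin{equation}
 s\le\ex(a;h,L).
\label{eq:turan}
\end{equation}
Here $\ex(a;h,L)$ is the largest number of edges in a multigraph on $a$
vertices in which any $h$ vertices span at most $L$ edges.

The difficulty lies in sufficiency.  If the $a(\delta-1)$ local parity checks
are independent, they leave a space of dimension $ar-s$, so $s$ can be at
most linear in $a$.  For $3\le h\le L+1$, however, $\ex(a;h,L)$ is
superlinear in $a$.  To approach \eqref{eq:turan} when $\delta$ is large, a
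view carrying $r$ symbols of information must share coordinates with an
unbounded number of other views.  The sharing pattern is moreover an extremal
graph, whose structure is usually unknown.

We prove the following.

\begin{enumerate}[label=(\roman*)]
\item If $3\le h\le L+1$, then every simple triangle-free graph with $a\ge h$
vertices and $s<t$ edges, in which any $h$ vertices span at most $L$ edges,
is the overlap pattern of a code meeting \eqref{eq:singleton}.  Triangles and
edges of multiplicity up to $\mu$ are allowed if
$2h\mu/r+8\sqrt{\mu/r}\le1$.  The codes are $\F_{q_0}$-linear over an
alphabet of size $q=q_0^w$, where $w$ depends on the parameters and $q_0$ is
any sufficiently large prime power.

\item In the same range, for every $\delta$ and over these alphabets,
condition \eqref{eq:turan} is necessary and sufficient when $L=h-1$ or
$L=\lfloor h^2/4\rfloor$.  It is sufficient up to a factor $1-o(1)$, as
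$a\to\infty$, when $h\ge36$ and $|h-r/2|\ge5\sqrt r$.  This covers all but
$O(r^{3/2})$ of the $\binom{r-1}{2}$ dimensions $k$ in the range.  For all of
them, $s\le\ex(a;h,L)/(2L)$ suffices.

\item Linear codes cannot give (i).  For $r=3$ and $k=7$ we exhibit a pattern
covered by (i) that no linear code meeting \eqref{eq:singleton} has, over any
finite field.
\end{enumerate}

The closest earlier result is Khabbazian's theorem that, for $\delta=2$,
condition \eqref{eq:turan} characterizes the existence of optimal linear
codes \cite{khabbazian}; it extends work of Wang and Zhang \cite{wangzhang}.
In that case $s\le r$, and the difficulty above does not arise.  For general
$\delta$, existence and nonexistence in several ranges are due to Song et
al.\ \cite{song}, Westerb\"ack et al.\ \cite{matroid}, and Cai et al.\
\cite{cai}.  To our knowledge, the optimal codes in these works have $s=O(a)$
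for fixed $r$.  Our tensor model is taken from the quantum Lov\'asz local
lemma \cite{sattath}.  The splitting argument used to analyze it is due to
He, Li, Sun, and Zhang \cite{hlsz}, who proved that Shearer's bound is tight
there.  Their theorem concerns sums of local subspaces.  Codes also require
control of sums that include pairwise intersections of these subspaces.

Section~\ref{sec:preliminaries} fixes notation and proves that
\eqref{eq:turan} is necessary.  Section~\ref{sec:systems} reduces the
construction of codes to three rank conditions, and Section~\ref{sec:tensor}
verifies them in the tensor model.  Section~\ref{sec:results} contains the
graph-theoretic step and the main result, Theorem~\ref{thm:main}.

\section{Locality and the overlap multigraph}
\label{sec:preliminaries}

For a code $\C\subseteq\F_q^n$ and $S\subseteq[n]=\{1,\ldots,n\}$, let
$\C|_S$ be the projection of $\C$ onto $S$.

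\begin{definition}[all-symbol locality]
A \emph{view} of $\C$ is a set $T\subseteq[n]$ with $|T|\le r+\delta-1$ such
that $\C|_T$ has at least two words and minimum distance at least $\delta$.
The code has \emph{$(r,\delta)$-locality} if its views cover $[n]$.
\end{definition}

Throughout, $\delta\ge2$, $a\ge h\ge2$, and
\begin{equation}
\begin{gathered}
 \Delta=\delta-1,\qquad t=r+\Delta,\qquad
 k=hr-L\ \ (0\le L<r),\qquad n=at-s\ \ (0\le s<t),\\
 m=k+(h-1)\Delta,\qquad d=n-m+1.
\end{gathered}
\label{eq:parameters}
\end{equation}
Thus $d$ is the right-hand side of \eqref{eq:singleton}.  We assume
$d\ge\delta$.  This is automatic if $a>h$, and is equivalent to $s\le L$ if
$a=h$.  A code of length $n$ is \emph{optimal} if it has
$(r,\delta)$-locality, distance at least $d$, and $q^k$ words.

Multigraphs have no loops.  For a vertex set $J$, let $e(J)$ be the number of
edges inside $J$, and let $e(v,J)$ be the number of edges joining $v\notin J$
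to $J$.  A multigraph is \emph{sparse} if $e(J)\le L$ whenever $|J|\le h$.
We abbreviate $\ex(a;h,L)$ to $\ex(a)$.

The next proposition applies to arbitrary codes the greedy argument used for
linear codes and matroids in \cite{song,matroid,cai}.

\begin{proposition}[necessary condition]
\label{prop:necessary}
Let $\C\subseteq\F_q^n$ have $(r,\delta)$-locality and distance at least $d$.
Then $|\C|\le q^k$.  If $s>\ex(a)$, then $|\C|\le q^{k-1}$.
\end{proposition}

\begin{proof}
Say that $S\subseteq[n]$ admits \emph{redundancy} $\nu$ and \emph{cost}
$|S|-\nu$ if $\bigl|\C|_S\bigr|\le q^{|S|-\nu}$.  Projection onto any $m$
coordinates is injective.  Enlarging $S$ to size $m$ if necessary, we obtain,
for $i\in\{0,1\}$,
\begin{equation}
 |S|-\nu\le k-i\ \text{ and }\ \nu\ge(h-1)\Delta+i
 \quad\Longrightarrow\quad |\C|\le q^{k-i}.
\label{eq:certificate}
\end{equation}
Adding to $S$ a view with $b$ new coordinates lets us increase $\nu$ by
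$\min\{b,\Delta\}$.  Call this step \emph{long} if $b\ge\Delta$.  A long step
raises the cost by at most $r$, and any other step leaves it unchanged.

Start from the empty set and add views until $h-1$ long steps have occurred
or $S=[n]$.  The cost is then at most $(h-1)r\le k-1$.  If $S=[n]$, this
gives $|\C|\le q^{k-1}$.  Otherwise \eqref{eq:certificate} gives
$|\C|\le q^k$.

Now suppose $|\C|>q^{k-1}$, and fix an inclusion-minimal cover of $[n]$ by
views $T_v$.  We claim that every set $J$ of $h$ views of the cover satisfies
\begin{equation}
 f(J):=ht-\Bigl|\bigcup_{v\in J}T_v\Bigr|\le L.
\label{eq:overlap}
\end{equation}
Add the views of $J$ one at a time.  By minimality, each brings a new
coordinate.  If some step is not long, stop after the first such step and
continue as in the previous paragraph.  Either we reach $[n]$, or the final
redundancy is at least $(h-1)\Delta+1$.  Both contradict $|\C|>q^{k-1}$.
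Hence all $h$ steps are long, and the union has redundancy $h\Delta$ and cost
$hr-f(J)$.  By \eqref{eq:certificate} this cost is at least $k$, which proves
\eqref{eq:overlap}.

The cover has at least $a$ views; take $a$ of them as vertices.  For each
coordinate, add a tree on the chosen views containing it.  For each $v$, also
add $t-|T_v|$ edges from $v$ to some other vertex.  The number of edges is
$at-|\bigcup_vT_v|\ge s$, and $e(J)\le f(J)\le L$ for $|J|=h$.  Therefore
$s\le\ex(a)$.
\end{proof}

\section{From subspace systems to optimal codes}
\label{sec:systems}

Let $G$ be a sparse multigraph with $a$ vertices and $s<t$ edges.  Give each
edge one coordinate, and give each vertex $v$ a further $t-\deg(v)$
\emph{private} coordinates.  Let $T_v$ consist of the private coordinates of
$v$ and the edges at $v$.  There are $n$ coordinates in all, and
$T_J=\bigcup_{v\in J}T_v$ has size $|J|t-e(J)$.  A code has \emph{overlap
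pattern} $G$ if every $T_v$ is one of its views.  For a family of subspaces,
a set used as a subscript denotes the sum of the corresponding members.

\begin{definition}[realization]
\label{def:realization}
A \emph{realization} of $G$ with block size $w$ consists of subspaces $U_v$
of dimension $rw$ and $X_e$ of dimension $w$ in a finite-dimensional space
$\V$, with $X_e\subseteq U_v$ whenever $e$ is an edge at $v$, such that the
following hold.
\begin{enumerate}[label=(R\arabic*)]
\item For any $r$ or fewer edges at one vertex, the sum of the $X_e$ is
direct.
\item If $|J|=h$, then $\dim U_J\ge kw$.
\item Let $|J|\le h-1$, and let $E$ be a set of edges not meeting $J$ such
that
\begin{equation}
 |J|r-e(J)+|E|\le k,
 \qquad
 |E|+e(v,J)\le r\quad\text{for all }v\notin J.
\label{eq:R3}
\end{equation}
Then $\dim(U_J+X_E)\ge\bigl(|J|r-e(J)+|E|\bigr)w$.
\end{enumerate}
\end{definition}

We repeatedly use the fact that finitely many nonzero polynomials have a
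common nonroot over any field whose size exceeds the sum of their degrees.

\begin{theorem}[codes from realizations]
\label{thm:codes}
Suppose that $G$ has a realization over $\F_{q_0}$, where $q_0$ is
sufficiently large in terms of $n$, $w$, and $\dim\V$.  Then, for $q=q_0^w$,
there is an optimal $\F_{q_0}$-linear code in $\F_q^n$ with overlap pattern
$G$.
\end{theorem}

\begin{proof}
To each private coordinate $x$ of $v$ we shall assign the span $X_x$ of $w$
vectors of $U_v$.  We require that
\begin{enumerate}[label=(\alph*)]
\item any $r$ of the spaces $X_x$ with $x\in T_v$ span $U_v$;
\item $\dim X_S\ge kw$ for every set $S$ of $m$ coordinates.
\end{enumerate}
Each instance is a lower bound on a rank, so it suffices to satisfy each
instance separately.  For (a), this is possible by (R1).

For (b), we use Rado's theorem \cite{rado} in its defect form: given
subspaces $Y,Y_1,\ldots,Y_N$, there are vectors $y_i\in Y_i$ with
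\[
 \dim\bigl(Y+\langle y_1,\ldots,y_N\rangle\bigr)
 =\min_{I\subseteq[N]}\bigl(\dim(Y+Y_I)+N-|I|\bigr).
\]
Fix $S$.  For a vertex set $J$, let $E_0$ be the set of edges in $S$ not
meeting $J$, and let $\pi$ be the number of private coordinates in
$S\setminus T_J$.  By Rado's theorem it is enough to show, for every $J$,
that
\begin{equation}
 \dim(U_J+X_{E_0})+\pi w\ge kw.
\label{eq:rado}
\end{equation}
For $|J|\ge h$ this follows from (R2).  Let $|J|\le h-1$ and put
$g=k-|J|r+e(J)>0$.  Then
\[
 |E_0|+\pi\ge m-|T_J|=g+(h-1-|J|)\Delta.
\]
We may therefore choose $E\subseteq E_0$ with $|E|=\max\{0,g-\pi\}$.  The
first condition in \eqref{eq:R3} holds because $|E|\le g$.  The second is
clear if $E$ is empty, since $e(v,J)\le L<r$.  If $|J|=h-1$, sparsity gives
\[
 |E|\le r-L+e(J)\le r-e(v,J).
\]
If $|J|\le h-2$ and $E$ is nonempty, then
\[
 |E|\le|E_0|-\Delta\le s-e(v,J)-\Delta<r-e(v,J).
\]
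Thus (R3) applies and gives \eqref{eq:rado}.

Having fixed the spaces $X_x$, choose a linear map
$\Phi\colon\V\to\F_{q_0}^{kw}$ that is injective on every $U_v$ and
surjective on every $X_S$ with $|S|=m$.  These are again rank conditions that
can be met separately.  Associate with each linear functional $\alpha$ on
$\F_{q_0}^{kw}$ the word whose $x$th entry is the restriction of
$\alpha\Phi$ to $X_x$.  Each $X_x$ has dimension $w$ by (a), so its dual may
be identified with $\F_q$ as an $\F_{q_0}$-space.

If a word vanishes on $m$ coordinates, then $\alpha=0$.  Hence there are
$q^k$ words and the distance is at least $n-m+1=d$.  By (a), a word vanishing
on $r$ coordinates of $T_v$ vanishes on $T_v$.  The projection onto $T_v$
therefore has distance at least $t-r+1=\delta$.  It has $q^r$ words because
$\Phi$ is injective on $U_v$.
\end{proof}

\section{The tensor model and its rank estimates}
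\label{sec:tensor}

Let $\Gamma$ be a simple triangle-free graph and $\K$ an algebraically closed
field.  For each nonempty independent set $I$ of $\Gamma$, take a nonzero
finite-dimensional $\K$-space $Z_I$, and put
\[
 \V=\bigotimes_IZ_I,
 \qquad
 \V_i=\bigotimes_{I\ni i}Z_I.
\]
The \emph{relative dimension} of a subspace is its dimension divided by that
of the ambient space.  A \emph{weighting} assigns a rational number
$p_i\in[0,1]$ to each vertex, and we write $p(A)=\sum_{i\in A}p_i$.  Given
subspaces $P_i\subseteq\V_i$ of relative dimension $p_i$, let
$W_i\subseteq\V$ be the tensor product of $P_i$ with all remaining factors.
If $ij$ is an edge, then $\V_i$ and $\V_j$ have no common factor.  The tensor
product $W_{ij}$ of $P_i$, $P_j$, and the remaining factors then lies in
$W_i\cap W_j$ and has relative dimension $p_ip_j$.

Write each $P_i$ as the column space of a matrix.  A lower bound on the
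dimension of a sum of spaces $W_i$ and $W_{ij}$ is witnessed by a nonzero
minor, which is a polynomial in the matrix entries with integer coefficients.
If the bound holds for one choice of the $P_i$, it therefore holds for a
generic choice.  Finitely many such bounds can be imposed at once.

Let $A$ be a set of vertices, let $B$ be a set of edges not meeting $A$, and
let $V(B)$ be the set of endpoints of $B$.  Put
\[
 \varphi_A(p)=\sum_{i\in A}p_i
   -\sum_{\substack{ij\text{ an edge}\\ i,j\in A}}p_ip_j,
 \qquad
 \psi_B(p)=\sum_{ij\in B}p_ip_j,
 \qquad
 \varphi_{A,B}=\varphi_A+\psi_B.
\]

\begin{definition}[full pair]
The pair $(A,B)$ is \emph{full at $p$} if there is an integer $N$,
independent of $\K$, with the following property.  Whenever $N$ divides every
$\dim Z_I$, the space $W_A+W_B$ has relative dimension at least
$\varphi_{A,B}(p)$ for a generic choice of the $P_i$.
\end{definition}

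Call a vertex outside $A$ \emph{active} if it has positive weight and is
joined by an edge of $B$ to a vertex of positive weight.  Setting the weights
of all other vertices outside $A$ to zero does not affect fullness, and we do
so without comment.

\subsection{Splitting along an independent set}

The first lemma is the splitting argument of \cite{hlsz}, applied also to the
spaces $W_{ij}$.  It lets us shift weight between nonadjacent vertices, as in
\cite{motzkinstraus}.

\begin{lemma}[splitting]
\label{lem:split}
Let $p=\theta p'+(1-\theta)p''$ with $\theta\in(0,1)$ rational, where the
weightings $p'$ and $p''$ agree outside a nonempty independent set $I$.  If
$(A,B)$ is full at $p'$ and at $p''$, then it is full at $p$.
\end{lemma}

\begin{proof}
Take all dimensions sufficiently divisible, and write $Z_I=Z'\oplus Z''$ with
relative dimensions $\theta$ and $1-\theta$.  This splits $\V$ into two
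tensor models.  For $i\notin I$, the space $\V_i$ does not involve $Z_I$, so
one generic choice of these $P_i$ serves both models.  For $i\in I$, choose
$P_i'$ and $P_i''$ generically in the two models, with relative dimensions
$p_i'$ and $p_i''$, and put $P_i=P_i'\oplus P_i''$.  Then $W_A+W_B$ is the
direct sum of its two counterparts, so its relative dimension is at least
\[
 \theta\varphi_{A,B}(p')+(1-\theta)\varphi_{A,B}(p'').
\]
This equals $\varphi_{A,B}(p)$, because no edge lies inside $I$ and hence
$\varphi_{A,B}$ is affine in the weights on $I$.
\end{proof}

\begin{lemma}[small total weight]
\label{lem:small}
If $p(A\cup V(B))\le1$, then $(A,B)$ is full at $p$.
\end{lemma}

\begin{proof}
Use induction on the number of positive weights.  Suppose that two
nonadjacent vertices $x,y$ have positive weight.  Then $p$ is a convex
combination of the two weightings that put all of $p_x+p_y$ on one of them,
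and Lemma~\ref{lem:split} applies.  Otherwise the support of $p$ is a clique,
and so has at most two vertices.  If it is an edge $ij$ inside $A$, then
$W_i+W_j$ has relative dimension $p_i+p_j-p_ip_j$.  In all other cases
$W_A+W_B$ has at most one nonzero summand, and the claim is immediate.
\end{proof}

In particular, if $I$ is independent and $p(I)\le1$, then the sum of the
$W_y$ with $y\in I$ is generically direct.  Neighborhoods in $\Gamma$ are
independent.  Hence, for any set $I$ of neighbors of a vertex $i$,
generically
\begin{equation}
 \sum_{y\in I}W_{iy}\ \text{ is direct if }p(I)\le1,
 \text{ and equals }W_i\text{ if }p(I)=1.
\label{eq:star}
\end{equation}

\subsection{Estimates near saturation}

When $k$ is close to $r^2$, the views in (R3) nearly fill $\V$, and
Lemma~\ref{lem:small} does not suffice.  Define the \emph{load} of a vertex
$x$ to be the total weight of those neighbors $y$ for which $y\in A$ or
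$xy\in B$.

\begin{lemma}[at most one edge]
\label{lem:one-edge}
Suppose that $|B|\le1$, that $\varphi_{A,B}(p)<1$, and that every vertex of
$A\cup V(B)$ has load at most $1$.  Then $(A,B)$ is full at $p$.
\end{lemma}

\begin{proof}
We begin with an observation.  Suppose that $p\ge0$, that $\varphi_A(p)<1$,
and that all loads on $A$ are at most $1$.  For $x\in A$, the derivative
$\partial\varphi_A/\partial p_x$ is one minus the load of $x$, so lowering
weights cannot increase $\varphi_A$.  Keeping only the weights of the
neighbors of $x$, or only the weight of $x$, shows that the load and the
weight of $x$ are strictly less than $1$.  By continuity, these strict
inequalities persist along any path of nonnegative weights on which
$\varphi_A<1$.

First let $B=\varnothing$; this is a special case of the theorem of
\cite{hlsz}.  We use induction on the number of positive weights.  A support
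that is a clique was treated in the proof of Lemma~\ref{lem:small}.
Otherwise take nonadjacent $x,y$ in the support.  The function $\varphi_A$ is
affine in $(p_x,p_y)$ with positive coefficients.  Move along its level line
in each direction until one of the two weights vanishes.  By the observation,
both endpoints are weightings that satisfy the hypotheses.  Induction and
Lemma~\ref{lem:split} give the claim.

Now let $B=\{ij\}$, and use the same induction.  By the first case we may
assume $p_ip_j>0$.  Suppose that $i$ has load exactly $1$.  Then
\eqref{eq:star} gives $W_i\subseteq W_A+W_{ij}$ generically, and
\[
 \varphi_{A\cup\{i\}}(p)=\varphi_A(p)+p_ip_j=\varphi_{A,B}(p).
\]
Raise the weight of $i$ from $0$ to $p_i$ and apply the observation to
$A\cup\{i\}$.  It shows that $(A\cup\{i\},\varnothing)$ satisfies the
hypotheses at $p$.  That pair is full by the first case, and hence so is
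$(A,B)$.  The same argument applies if $j$ has load $1$.

Finally, suppose that $i$ and $j$ have load less than $1$.  If the support is
not a clique, take nonadjacent $x,y$ in it.  Again $\varphi_{A,B}$ is affine
in $(p_x,p_y)$ with positive coefficients.  Move along its level line in each
direction until a weight vanishes or the load of $i$ or $j$ reaches $1$.
Throughout, $\varphi_A\le\varphi_{A,B}<1$, so the loads and weights on $A$
stay below $1$.  The weights of $i$ and $j$ are bounded by the loads of $j$
and $i$.  Each endpoint is thus covered by induction or by the previous
paragraph, and Lemma~\ref{lem:split} applies.
\end{proof}

\begin{lemma}[few edges]
\label{lem:few-edges}
Let all weights equal $1/r$.  Suppose that $|A|\le r$, that
$\varphi_{A,B}(p)<1$, and that $|B|+e(x,A)\le r$ for every $x\notin A$.  Then
$(A,B)$ is full at $p$.
\end{lemma}

\begin{proof}
We prove fullness at every weighting $p$ that equals $1/r$ on $A$, has
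$\psi_B(p)=|B|/r^2$, and gives each active vertex weight at least $1/r$.  For
any nonnegative weights with these properties, an active vertex $x$ satisfies
$p_x/r\le\psi_B(p)$, and hence
\begin{equation}
 p_x\le|B|/r\le1.
\label{eq:weight-bound}
\end{equation}
Use induction on the number of active vertices.  If two of them are
nonadjacent, vary their weights along the level line of $\psi_B$.  At each
endpoint one weight has vanished and the other has grown.  Both endpoints
belong to our family, so Lemma~\ref{lem:split} applies.  Otherwise at most
one edge $ij\in B$ has $p_ip_j>0$, and the other edges of $B$ may be dropped.
By \eqref{eq:weight-bound}, the load of $i$ is at most
$(e(i,A)+|B|)/r\le1$, and likewise for $j$.  The loads on $A$ are at most
$|A|/r\le1$.  Lemma~\ref{lem:one-edge} completes the proof.
\end{proof}

For multigraphs we need larger sets $B$.  The next proof preserves only the
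tight constraints, in the manner of Beck and Fiala \cite{beckfiala}.  Put
$\xi(x)=\sum_{y:\,xy\in B}p_y$.

\begin{lemma}[many edges of small degree]
\label{lem:balanced}
Let $\Gamma$ be bipartite and let $c>0$ be rational.  Suppose that
$\xi(x)\le c$ for every active $x$, and that
\[
 p(A)+\frac{2\psi_B(p)}{c}+2c\le1.
\]
Then $(A,B)$ is full at $p$.
\end{lemma}

\begin{proof}
Every active vertex has weight at most $c$, since it contributes to $\xi$ at
an active neighbor.  Call an active vertex $x$ \emph{tight} if $\xi(x)=c$.
Let $n_1,n_2$ be the numbers of active vertices on the two sides of $\Gamma$,
and let $\tau_1,\tau_2$ be the numbers of tight ones.

Suppose that $n_1>\tau_2+1$.  Then there is a nonzero rational direction,
supported on the active vertices of the first side, that preserves $\psi_B$
and preserves $\xi$ at every tight vertex.  It has entries of both signs,
because it preserves $\psi_B$.  Move both ways until a weight vanishes or
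another vertex becomes tight.  Each endpoint satisfies the hypotheses.  It
has either fewer active vertices, or the same active vertices and more tight
ones.  The case $n_2>\tau_1+1$ is symmetric.

By Lemma~\ref{lem:split} and induction, we may therefore assume
$n_1+n_2\le\tau_1+\tau_2+2$.  The active vertices that are not tight then
have total weight at most $2c$.  Since $\sum_xp_x\xi(x)=2\psi_B(p)$, the
tight ones have total weight at most $2\psi_B(p)/c$.  Now apply
Lemma~\ref{lem:small}.
\end{proof}

\subsection{Realization of overlap patterns}

\begin{theorem}[realizable patterns]
\label{thm:patterns}
Let $3\le h\le L+1$, and let $G$ be a sparse multigraph with $a$ vertices and
$s<t$ edges.  Suppose that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $G$ is simple and triangle-free.
\item All multiplicities are at most an integer $\mu\ge1$ with
$2h\mu/r+8\sqrt{\mu/r}\le1$.
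\end{enumerate}
Then there is an integer $w$ such that, for every sufficiently large prime
power $q_0$, an optimal $\F_{q_0}$-linear code with overlap pattern $G$
exists over the alphabet $\F_{q_0^w}$.
\end{theorem}

\begin{proof}
We construct a realization in the tensor model with all weights equal to
$1/r$.  Only finitely many rank conditions occur, and the dimensions of the
$Z_I$ can be chosen independently of $\K$.  The relevant minors have bounded
degree and are nonzero polynomials over the prime field of $\K$.  The
realization therefore exists over every sufficiently large finite field, and
Theorem~\ref{thm:codes} gives the code.

\medskip\noindent
\textbf{Case (A).}
Take $\Gamma=G$, $U_v=W_v$, $X_{uv}=W_{uv}$, and $w=\dim\V/r^2$.  Since
$h\le L+1\le r$ and $L>0$, we have $k<r^2$.  Condition (R1) follows from
\eqref{eq:star}.  For $|J|=h$,
\[
 \varphi_J(p)=\frac{hr-e(J)}{r^2}\ge\frac{k}{r^2}.
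\]
Since $p(J)=h/r\le1$, Lemma~\ref{lem:small} gives (R2).  Condition (R3) is
Lemma~\ref{lem:few-edges} with $(A,B)=(J,E)$, because \eqref{eq:R3} gives
$\varphi_{J,E}(p)\le k/r^2<1$.

\medskip\noindent
\textbf{Case (B).}
Replace each vertex $v$ by $2\mu$ copies $(v,b,\epsilon)$, where
$b\in\mathbb Z/\mu\mathbb Z$ and $\epsilon\in\{0,1\}$.  Order the vertices of
$G$, and label the edges joining each pair by distinct elements of
$\mathbb Z/\mu\mathbb Z$.  Replace an edge $uv$ with $u<v$ and label $\sigma$
by the $2\mu$ edges
\[
 (u,b,\epsilon)\,(v,b+\sigma,1-\epsilon).
\]
The resulting graph $\Gamma$ is simple and bipartite.  Each copy of $v$ lies
on exactly one copy of each edge at $v$.  Let $U_v$ and $X_e$ be the sums of
the spaces $W$ over the copies of $v$ and of $e$, and put
\[
 w=\frac{2\mu\dim\V}{r^2},
 \qquad
 \omega=\frac{\mu}{r}\le\frac1{64}.
\]
The copies of $h$ vertices have total weight $2h\omega\le1$.  By
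Lemma~\ref{lem:small}, the sum defining $U_v$ is direct and (R2) holds.
Applying \eqref{eq:star} in each summand of $U_v$ gives (R1) and
$\dim X_e=w$.

To prove (R3), let $J,E$ satisfy \eqref{eq:R3}, so that $|E|\le r$.  Choose a
rational $c\ge2\sqrt\omega$ so close to $2\sqrt\omega$ that
\begin{equation}
 2\omega(h-1)+\frac{8\omega}{c}+2c\le1.
\label{eq:c}
\end{equation}
Let $H$ be the set of vertices lying on more than $cr$ edges of $E$.  Then
$|H|\le2/c$.  Put $J'=J\cup H$, and let $E'$ be the set of edges of $E$ not
meeting $H$.  Let $A$ and $B$ be the sets of copies of $J'$ and $E'$.  Then
\[
 p(A)\le2\omega\Bigl(h-1+\frac2c\Bigr),
 \qquad \psi_B(p)\le2\omega,
 \qquad \xi\le c.
\]
By \eqref{eq:c} and Lemma~\ref{lem:balanced},
\begin{equation}
 \dim(U_{J'}+X_{E'})\ge\bigl(|J'|r-e(J')+|E'|\bigr)w.
\label{eq:enlarged}
\end{equation}

It remains to remove $H$.  For $u\in H$, let $D(u)$ be the set of edges at
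$u$ that belong to $E$ or lie inside $J'$.  Every other vertex of $H$ lies on
more than $cr-\mu\ge2\mu$ edges of $E$ that avoid $u$.  Thus at least
$\mu(|H|-1)$ edges of $E$ avoid $u$.  At most that many edges join $u$ to the
rest of $H$, so
\[
 |D(u)|\le|E|+e(u,J)\le r.
\]
By (R1), $X_{D(u)}$ has codimension $(r-|D(u)|)w$ in $U_u$.  Let $e_0$ be the
number of edges inside $H$ that are not in $E$.  Counting endpoints gives
\[
 \sum_{u\in H}|D(u)|=e(J')-e(J)+e_0+|E\setminus E'|.
\]
The space $U_{J'}+X_{E'}$ is spanned by $U_J+X_E$, the spaces of these $e_0$
edges, and a complement of $X_{D(u)}$ in $U_u$ for each $u\in H$.  The
codimension of $U_J+X_E$ in it is therefore at most $w$ times
\[
 e_0+\sum_{u\in H}\bigl(r-|D(u)|\bigr)
 =|H|r-e(J')+e(J)-|E\setminus E'|.
\]
Subtracting this from \eqref{eq:enlarged} gives (R3).
\end{proof}

\section{Exact maximum code sizes}
\label{sec:results}

We now show that extremal or nearly extremal multigraphs can be found in the
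two classes of Theorem~\ref{thm:patterns}.  Throughout this section
$3\le h\le L+1$.  Unless stated otherwise, asymptotic notation refers to
$a\to\infty$ with $h$ and $L$ fixed.  The connection between $L=h-1$ and
girth appears in \cite{khabbazian}.

\begin{lemma}[two exact families]
\label{lem:exact}
If $L=h-1$, then $\ex(a)$ is the largest number of edges in a simple graph on
$a$ vertices with no cycle of length at most $h$.  If
$L=\lfloor h^2/4\rfloor$, then $\ex(a)=\lfloor a^2/4\rfloor$, and a complete
bipartite graph attains this value.
\end{lemma}

\begin{proof}
Let $L=h-1$.  A simple graph without cycles of length at most $h$ is sparse.
Conversely, let $G$ be sparse, and call a component \emph{large} if it has at
least $h$ vertices.  A large component has no double edge and no cycle of
length at most $h$, since either would extend to a connected $h$-set with at
least $h$ edges.

Suppose that a large component exists.  A component with $j<h$ vertices has
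at most $j$ edges, as we see by adding to it a connected $(h-j)$-set from the
large component.  Delete its edges and attach its vertices to the large
component as leaves.  Doing this for all small components removes every short
cycle and does not reduce the number of edges.

Suppose that no component is large.  Order the components by decreasing
excess, the number of edges minus the number of vertices.  Form an $h$-set
from an initial segment of components and a connected, possibly empty, part
of the next one.  The segment is nonempty, and by sparsity its total excess
is at most zero.  All later components then have excess at most zero, so $G$
has at most $a$ edges.  If $a>h$, the $a$-cycle has as many.  If $a=h$, a
path has $L$ edges.

Now let $L=\lfloor h^2/4\rfloor$.  Simple bipartite graphs are sparse, and
$\ex(h)=L$.  Averaging over the deletion of one vertex gives
$\ex(a)\le\lfloor a\ex(a-1)/(a-2)\rfloor$ for $a>h$.  Induction yields
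$\ex(a)\le\lfloor a^2/4\rfloor$.
\end{proof}

In general $\ex(a)$ is unknown, but three known estimates are enough for us.
The first is the random deletion bound of Brown, Erd\H{o}s, and S\'os
\cite{bes},
\begin{equation}
 \ex(a)=\Omega\bigl(a^{2-(h-2)/L}\bigr).
\label{eq:bes}
\end{equation}
The second is the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}: for fixed
$j,\ell\ge1$, a simple graph on $a$ vertices with no $K_{j,\ell}$ has
$O(a^{2-1/j})$ edges.  For the third, let $K'_{j,\ell}$ be obtained from
$K_{j,\ell}$ by subdividing every edge once.  Conlon, Janzer, and Lee
\cite{cjl} proved that, for fixed $2\le j\le\ell$, a simple graph with no
$K'_{j,\ell}$ has $O(a^{3/2-1/(2j)})$ edges.  The same bound holds for
$\ell<j$ by inclusion, and for $j=1$ because $K'_{1,\ell}$ is a tree.

\begin{lemma}[removing high multiplicities]
\label{lem:multiplicity}
Let $h\ge36$ and $\mu=\max\{1,\lfloor L/(5h)\rfloor\}$.  In a sparse
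multigraph on $a$ vertices, only $o(\ex(a))$ edges join pairs of multiplicity
greater than $\mu$.
\end{lemma}

\begin{proof}
These pairs form a simple graph in which any $h$ vertices span at most
$L/(\mu+1)$ edges.  Put
\[
 \beta=\frac{L}{h-2}>1,
 \qquad
 j=\min\{6,\lceil\beta\rceil-1\}.
\]
If $j=6$, then $L/(\mu+1)<5h\le j(h-j)$.  If $j\le5$, then
\[
 \frac{L}{\mu+1}\le\frac{(j+1)(h-2)}2<j(h-j).
\]
The graph therefore contains no $K_{j,h-j}$ and has $O(a^{2-1/j})$ edges.
Since $j<\beta$ and every multiplicity is at most $L$, the claim follows from
\eqref{eq:bes}.
\end{proof}

\begin{lemma}[removing triangles]
\label{lem:triangles}
Let $h\ge36$ and $L\le2h-10\sqrt h$.  A simple sparse graph on $a$ vertices
can be made triangle-free by deleting $o(\ex(a))$ edges.
\end{lemma}

\begin{proof}
Put
\[
 g=2h-L,
 \qquad
 j=\Bigl\lfloor\frac hg+\frac13\Bigr\rfloor,
 \qquad
 \ell=\Bigl\lfloor\frac{h-j}{3j+1}\Bigr\rfloor.
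\]
We have $60\le10\sqrt h\le g\le h+1$.  It follows that $j\ge1$, that
$3j+1\ge\frac45(3j+2)>12h/(5g)$, and that $8j\le8h/g+8/3<g/6$.  Hence
\begin{equation}
 6j\ell\ge\frac{6j(h-4j)}{3j+1}>2h-\frac{2h}{3j+1}-8j>2h-g=L.
\label{eq:too-dense}
\end{equation}

Take a maximal family of edge-disjoint triangles, and select one edge from
each.  Suppose that the selected edges contain a copy of $K'_{j,\ell}$.  The
corresponding $2j\ell$ triangles have $6j\ell$ edges on at most
$j+(3j+1)\ell\le h$ vertices.  By \eqref{eq:too-dense}, this contradicts
sparsity.  The family therefore has $O(a^{3/2-1/(2j)})$ members, and deleting
their edges destroys all triangles.

This exponent is smaller than the one in \eqref{eq:bes} precisely when
$j(g-4)<L$.  For $j=1$, that follows from $L\ge h-1$.  For $j\ge2$ we have
$g\le3h/5$, and so $jg\le h+g/3\le6h/5<L$.
\end{proof}

\begin{theorem}[existence of optimal codes]
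\label{thm:main}
Let $3\le h\le L+1\le r$ and $k=hr-L$.  There is a function $s^*(a)$,
independent of $\delta$, with the following property.  For every
$\delta\ge2$, $a\ge h$, and $0\le s\le\min\{s^*(a),t-1\}$, with $n$ and $d$
as in \eqref{eq:parameters}, there is an integer $w$ such that
\[
 M_{\max}(q,n,d,r,\delta)=q^k
\]
whenever $q=q_0^w$ and $q_0$ is a sufficiently large prime power.  Moreover:
\begin{enumerate}[label=(\roman*)]
\item $s^*(a)=\ex(a)$ if $L=h-1$ or $L=\lfloor h^2/4\rfloor$;
\item $s^*(a)=(1-o(1))\ex(a)$ if $h\ge36$ and $|h-r/2|\ge5\sqrt r$;
\item $s^*(a)\ge\ex(a)/(2L)$ in all cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s^*(a)$ be the largest number of edges in a sparse multigraph on $a$
vertices that satisfies (A) or (B) of Theorem~\ref{thm:patterns}.  Both
classes are closed under deleting edges.  That theorem and
Proposition~\ref{prop:necessary} therefore give the stated value of
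$M_{\max}$.

Part (i) follows from Lemma~\ref{lem:exact}.  For (iii), the simple graph
underlying an extremal multigraph has at least $\ex(a)/L$ edges, and some
bipartite subgraph retains at least half of them.

For (ii), start with an extremal multigraph and delete the edges counted in
Lemma~\ref{lem:multiplicity}.  Suppose first that $h\le r/2-5\sqrt r$.  If
$\mu=1$, then $2h/r+8/\sqrt r<1$.  If $\mu\ge2$, then $\mu/r<1/(5h)$, so
\[
 \frac{2h\mu}{r}+8\sqrt{\frac\mu r}<\frac25+\frac8{\sqrt{180}}<1.
\]
In both cases (B) holds.  Suppose instead that $h\ge r/2+5\sqrt r$.  Since
$h\le r$,
\[
 L<r\le2h-10\sqrt r\le2h-10\sqrt h.
\]
Thus $\mu=1$, and the remaining graph is simple.  By
Lemma~\ref{lem:triangles}, deleting a further $o(\ex(a))$ edges gives a graph
satisfying (A).
\end{proof}

\begin{corollary}[all large alphabets]
\label{cor:dichotomy}
Fix parameters as in \eqref{eq:parameters} with $h\ge3$, and with $L=h-1$ or
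$L=\lfloor h^2/4\rfloor$.  If $s>\ex(a)$, then
$M_{\max}(q,n,d,r,\delta)\le q^{k-1}$ for every $q$.  If $s\le\ex(a)$, then
\[
 M_{\max}(q,n,d,r,\delta)=(1-o(1))q^k
 \qquad(q\to\infty).
\]
\end{corollary}

\begin{proof}
The upper bounds are Proposition~\ref{prop:necessary}.  For the lower bound,
let $q_0$ be the largest prime with $q_0^w\le q$.  The prime number theorem
gives $q_0^w=(1-o(1))q$.  Embed the alphabet of the code from
Theorem~\ref{thm:main} into $\F_q$ as a set.
\end{proof}

For example, for $(r,k)=(3,7)$ and any $\delta$, an optimal code exists over
some alphabet exactly when $s\le\lfloor a^2/4\rfloor$.  For $(r,k)=(4,13)$,
one exists exactly when some graph with $a$ vertices and $s$ edges has girth
at least five.

\begin{proposition}[a pattern with no linear code]
\label{prop:nonlinear}
Let $r=3$, $k=7$, and $\delta\ge1259$, and let $G$ be $K_{36,36}$ with a
perfect matching removed.  Optimal codes with overlap pattern $G$ exist, but
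for no $q$ is there an $\F_q$-linear one in $\F_q^n$.
\end{proposition}

\begin{proof}
Here $h=3$, $L=2$, and $s=1260<t$, so existence follows from case (A) of
Theorem~\ref{thm:patterns}.  Suppose that an optimal linear code has pattern
$G$.  Let $U_v\subseteq\F_q^7$ be spanned by the columns of a generator
matrix indexed by $T_v$.  Locality gives $\dim U_v\le3$, and
$\dim(U_u+U_v)\le5$ for adjacent $u,v$.  For nonadjacent $u,v$ we must have
$\dim(U_u+U_v)=6$.  Otherwise $T_u\cup T_v$ would admit cost $5$ and
redundancy $2\Delta+1$, contrary to \eqref{eq:certificate}.  In particular,
every $U_v$ has dimension $3$.

Let $u_iv_i$, $1\le i\le36$, be the removed edges.  Let
$\alpha_i,\beta_i\in\bigwedge^3\F_q^7$ be the exterior products of bases of
$U_{u_i}$ and $U_{v_i}$.  Then $\alpha_i\wedge\beta_j\ne0$ exactly when
$i=j$.  The $36$ vectors $\alpha_i$ are therefore linearly independent in a
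space of dimension $\binom73=35$, which is impossible.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Assigning disjoint tensor factors to adjacent views makes them share a
symbol, however many neighbors each view has.  Generic choices on the common
factors of nonadjacent views supply the independence needed for the distance.
For $3\le h\le L+1$ and every $\delta$, this shows that the Tur\'an condition
\eqref{eq:turan} governs the existence of optimal codes over large alphabets.
It does so exactly in two families, asymptotically for all but $O(r^{3/2})$
dimensions, and within a factor $2L$ for the rest.

We have not proved that the condition is sufficient for all parameters.  Our
asymptotic result also omits $h<36$ and $|h-r/2|<5\sqrt r$.  The alphabets
are very large, and the construction is not explicit.
Proposition~\ref{prop:nonlinear} concerns one prescribed pattern, and does
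not exclude linear codes with the same parameters and different views.

\end{document}
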